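# The Sharp Complexity of Flow-Sinkhorn and a Barrier for Monotone Local Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-Sinkhorn approximates the Wasserstein-1 distance on a graph by alternating Kullback–Leibler (KL) projections. Its analysis (Peyré, 2026) rests on the non-expansiveness of the dual sweep. This paper determines how fast such a method can be. On a graph with unit edge lengths, $p$ arcs and diameter $D$, we show that flow-Sinkhorn reaches additive accuracy $\varepsilon\le D$ in $O(D^4\log(p/D)/\varepsilon^2)$ sweeps. Our main result is a lower bound that matches this up to an absolute constant, on subdivided stars (including paths of even length) and for $\varepsilon\le cD$. It covers every time-independent, monotone, translation-equivariant iteration that starts from zero, has an $\varepsilon$-accurate fixed point for each input, and updates each vertex potential from its own supply and the potentials within distance one. In particular, no temperature, reference measure or separable regularizer chosen in advance improves the order. If updates may read potentials within distance $r$, we prove a lower bound of order $D^3/(r\varepsilon^2)$ on every graph. For $\varepsilon\ge12$, the averaged iterates of an explicit scheme with $r=2$ attain it on paths of even length.

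## 1 Introduction

Peyré (2026) gives a general method for proving rates for iterative Bregman projections that degrade only polynomially as the regularization vanishes. The dual iterates are controlled by showing that the sweep is monotone and commutes with constants, hence is non-expansive. The main application is flow-Sinkhorn, which updates each vertex of a graph from its neighbors. We show that these same properties force a lower bound on the number of sweeps, and that flow-Sinkhorn attains it.

**Wasserstein-1 on graphs.** Let $(V,E)$ be a connected graph with unit lengths, distance $d$ and diameter $D$. The set $E$ contains both orientations of each edge, so $p:=|E|\ge2D$. An *input* is a difference of two probability vectors, that is, a vector $q\in\mathbb R^V$ with $\sum_iq_i=0$ and $\|q\|_1\le2$. With $(\operatorname{div}f)_i:=\sum_j(f_{ij}-f_{ji})$,
$$
W_1(q)=\min\{\|f\|_1: f\in\mathbb R_+^E,\ \operatorname{div}f=q\}=\max\{\langle q,v\rangle: v_i-v_j\le d_{ij}\}.
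$$
Centralized algorithms solve this problem in almost-linear time (Chen et al., 2025). Our subject is the much simpler class of local fixed-point iterations.

**Rates for Sinkhorn-type methods.** Classical Sinkhorn approximates a transport cost in $O(\|C\|_\infty^2\log n/\varepsilon^2)$ iterations (Dvurechensky et al., 2018). Better exponents hold if the constants may depend on the marginals (G. Wang, 2026). For flow-Sinkhorn, Peyré (2026, Theorem 5.1) states a bound of $O(D^3/\varepsilon^4)$ sweeps up to logarithms, under a side condition relating $p$ and $\varepsilon$. We know of no earlier lower bound for this algorithm.

**Lower bounds for local iterations.** The closest earlier result is due to Olshevsky and Tsitsiklis (2010). They show that differentiable nearest-neighbor averaging with one number per vertex takes $\Omega(n^2)$ rounds on a path, by linearizing at the fixed point. Feuilloley et al. (2015) obtain a quadratic bound for a class of load-balancing rules, and Klein and Young (2015) prove $\varepsilon^{-2}$ lower bounds for packing and covering in an oracle model. Our rules need not be differentiable, conserve mass, or come from an objective function. We use the classical method of supersolutions, together with an adversary that accumulates many small undetected errors. The latter idea is familiar from deterministic approximate counting (Y. Wang, 2025).

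**Contributions.** The table lists our bounds on the number of sweeps. The lower bounds concern the schemes of Definition 2.1 with bias at most $\varepsilon\le cD$, and require $D$ to exceed a small constant.

| Radius | Graph | Lower bound | Attained by |
|---|---|---|---|
| $1$ | subdivided star | $D^4\log(p/D)/\varepsilon^2$ (Theorem 3.1) | flow-Sinkhorn (Theorem 5.1) |
| $r$ | any | $D^3/(r\varepsilon^2)$ (Theorem 3.2) | a two-lane scheme, for $r=2$, even paths and $\varepsilon\ge12$ (Theorem 5.2) |

Thus the exponent of $1/\varepsilon$ for flow-Sinkhorn improves from four to two, and no further. The exponent of the diameter is four. In particular, the count $D^3/\varepsilon^4$, which appears without the side condition in the abstract of Peyré (2026), cannot hold uniformly: it fails on long paths at fixed $\varepsilon$.

## 2 Monotone Local Schemes

**Error of a potential.** A general iteration has no dual objective, so we measure accuracy in the unregularized problem:
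$$
\operatorname{err}_q(v):=W_1(q)-\langle q,v\rangle+\omega(v),\qquad \omega(v):=\max_{i,j}(v_i-v_j-d_{ij})\ge0 .
$$
Call $\pi\ge0$ an *optimal plan* if $q=\sum\pi_{ij}(\mathbf 1_i-\mathbf 1_j)$, $\sum\pi_{ij}d_{ij}=W_1(q)$ and $|\pi|:=\sum\pi_{ij}\le1$. Then
$$
\operatorname{err}_q(v)=\sum_{i,j}\pi_{ij}\big[d_{ij}-(v_i-v_j)+\omega(v)\big]+(1-|\pi|)\,\omega(v),\tag{1}
$$
and every term is nonnegative. An optimal coupling of $q^+$ and $q^-$ has mass $\|q\|_1/2$, so
$$
\omega(v)\le2\operatorname{err}_q(v)\qquad\text{whenever }\|q\|_1\le1.\tag{2}
$$
On a tree, a plan has minimal cost as soon as it uses no edge in both directions.

**Definition 2.1 (Monotone scheme).** A *monotone scheme of radius $r\ge1$* is a family of maps
$$
\Psi^q(v)_i=T_i\big(q_i,(v_j)_{d_{ij}\le r}\big)
$$
such that each $T_i(s,\cdot)$ is nondecreasing and $T_i(s,v+c\mathbf 1)=T_i(s,v)+c$. Its iterates are $v^{(0)}=0$ and $v^{(k+1)}=\Psi^q(v^{(k)})$. It has *bias at most $\varepsilon$* if, for every input $q$, the map $\Psi^q$ has a fixed point $w$ with $\operatorname{err}_q(w)\le\varepsilon$.

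The rules may depend arbitrarily on the graph, the vertex and $\varepsilon$. No symmetry is assumed, and no regularity or monotonicity in $q_i$.

**Remark 2.1 (Non-expansiveness).** If $D>4r$, monotonicity can be replaced by non-expansiveness in the variation seminorm $\frac12(\max v-\min v)$, which is the hypothesis used by Peyré (2026, Proposition 4.1) on graphs. Indeed, let $v\le v'$, put $c=\max(v'-v)$ and fix $i$. Let $v''$ equal $v'$ within distance $r$ of $i$, and $v+c$ elsewhere. Some vertex $j$ has $d_{ij}>2r$, and there $\Psi^q(v'')_j-\Psi^q(v)_j=c$. Since $0\le v''-v\le c$, non-expansiveness gives $\Psi^q(v')_i=\Psi^q(v'')_i\ge\Psi^q(v)_i$. This is a variant of the argument of Crandall and Tartar (1980).

**Bregman projections.** Give each arc a continuous, strictly convex, superlinear cost $R_{ij}:[0,\infty)\to\mathbb R$. Let $R_{ij}^*$ be its conjugate and $\phi_{ij}:=(R^*_{ij})'$. The regularized flow problem has the dual
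$$
F_R(v):=\langle q,v\rangle-\sum_{(i,j)\in E}R^*_{ij}(v_i-v_j),\qquad F_R^\star(q):=\max_vF_R(v).
$$
One sweep of the two-block splitting of Peyré (2026) is
$$
\Psi^q(v)=\tfrac12(v+\hat v),\qquad\text{where}\quad\sum_{j\sim i}\big[\phi_{ij}(\hat v_i-v_j)-\phi_{ji}(v_j-\hat v_i)\big]=q_i.\tag{3}
$$
If $\hat v_i$ is not unique, we take the solution nearest to $v_i$. Flow-Sinkhorn is the case
$$
R_{ij}(f)=f+\gamma\big(f\log(f/z)-f+z\big),\qquad \phi_{ij}(t)=ze^{(t-1)/\gamma}.
$$
The splitting duplicates the flow, so the objective and vertex potential of that paper are twice ours.

**Proposition 2.1 (Bregman sweeps are monotone schemes).** *The map (3) is a monotone scheme of radius one. If $|F_R^\star(q)-W_1(q)|\le\beta$ for every input, then it has bias at most $2\beta$, and for all $v$,*
$$
\operatorname{err}_q(v)\le W_1(q)-F_R(v)+\beta.\tag{4}
$$

Appendix C derives (3) and proves the proposition. Monotonicity of such relaxation maps goes back to Bertsekas and El Baz (1987).

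## 3 Dual lower bounds

The *spider* $\mathcal S_{m,L}$ consists of $m$ paths of length $L$, called legs, that share one endpoint, the hub $o$. For $m\ge2$ it has $D=2L$ and $p/D=m$. For $m=2$ it is a path.

**Theorem 3.1 (Nearest-neighbor barrier).** *Let $m\ge2$, $L\ge6$ and $0<\varepsilon\le10^{-6}D$. For every monotone scheme of radius one on $\mathcal S_{m,L}$ with bias at most $\varepsilon$, there is an input $q$ such that $\operatorname{err}_q(v)\ge4\varepsilon$ for every convex combination $v$ of the iterates $v^{(k)}$ with*
$$
k\le10^{-12}\,\frac{D^4\log m}{\varepsilon^2}.
$$

**Proof sketch.** Load the outer part of a leg with sources and a sink that balance up to a relative error $\delta\asymp\varepsilon/D$. The sign of this error decides whether that part must lie far above or far below the hub. Accuracy confines the total potential drop along the loaded part to a range $O(\varepsilon)$, whatever the size of the load. Hence, at some load size, a typical edge changes its drop by only $\lambda\asymp\varepsilon\delta/(D^2\log m)$ when its flow changes by a factor $1+\delta/D$. We hide one such change on each of order $D$ edges. This reverses the sign of the imbalance, while the potential drifts by at most $\lambda$ per sweep in the required direction. It has a distance of order $D$ to cover. Appendix B gives the full argument.

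Applying the theorem with $2\varepsilon$ and using (4) gives the same barrier for the dual value, which is the criterion of Peyré (2026).

**Corollary 3.1 (All separable regularizers).** *Let $m\ge2$, $L\ge6$ and $0<2\varepsilon\le10^{-6}D$. Suppose that $|F_R^\star(q)-W_1(q)|\le\varepsilon$ for all inputs on $\mathcal S_{m,L}$. Then for some input, the iterates of (3) satisfy $F_R(v^{(k)})\le W_1(q)-7\varepsilon$ for all $k\le10^{-12}D^4\log m/(4\varepsilon^2)$.*

**Larger neighborhoods.** A weaker bound holds without any restriction on the graph or the radius.

**Theorem 3.2 (Barrier on every graph).** *Let $D\ge20$ and $0<\varepsilon\le10^{-3}D$. On any graph of diameter $D$, for every monotone scheme of radius $r$ with bias at most $\varepsilon$, there is an input $q$ such that $\operatorname{err}_q(v)\ge4\varepsilon$ for every convex combination $v$ of the iterates with $k\le10^{-8}D^3/(r\varepsilon^2)$.*

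**Proof sketch.** Place a source and a sink near one end of a longest geodesic. By pigeonhole, two loads that differ by $2\delta$ have fixed points whose drops increase by at most $O(\varepsilon\delta)$. Tilt one fixed point by this amount and take the minimum of the two. The result is an approximate supersolution for an input with the opposite imbalance. See Appendix B.

## 4 Comparison and Trap Helpers

This section states the tools behind both theorems. They are proved in Appendix A.

**Lemma 4.1 (Comparison).** *Fix a monotone scheme and an input $q$.*

1. *If $w$ is a fixed point, then $w-\max w\le v^{(k)}\le w-\min w$ for all $k$.*
2. *Let $I\subset V$, and let $B$ consist of the other vertices within distance $r$ of $I$. Let $\lambda\ge0$ and $\psi:I\cup B\to\mathbb R_+$. Suppose that $T_i(q_i,\psi)\le\psi_i+\lambda$ on $I$, and that $v^{(k)}\le\psi$ on $B$ for all $k$. Then $v^{(k)}\le\psi+k\lambda$ on $I$.*

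Lower bounds on the iterates come from the *reflected scheme* $\check T_i(s,v):=-T_i(-s,-v)$. It has the same radius and bias, and its iterates for the input $-q$ are $-v^{(k)}$.

**Loads on a leg.** Assume now the hypotheses of Theorem 3.1, and set
$$
\ell=\lfloor L/6\rfloor,\quad a=\frac1{20},\quad t_0=\frac am,\quad\delta=\frac{320\varepsilon}{\ell},\quad h=\frac{8\delta}{\ell},\quad\lambda=\frac{700\,\varepsilon h}{\ell\log m}.\tag{5}
$$
Then $\ell\ge D/22$, $\delta\le1/100$ and $2\varepsilon\le\ell$.

Number the vertices of a leg from $0$ (the leaf) to $L$ (the hub). A *load* consists of sources $q_0,\dots,q_{\ell-1}\ge0$ and a sink $q_\ell\le0$, with $q_i=0$ for $\ell<i<L$. Its *supply* is $S=\sum_{i<\ell}q_i$. It is a *deficit load* if $t_0/2\le S\le a$ and $q_\ell=-(1+\delta)S$.

**Definition 4.1 (Reliable leg).** An *equilibrium* of a deficit load is a vector $(w_0,\dots,w_L)$ such that $T_i(q_i,w)=w_i$ for $0\le i<L$, and
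$$
w_i-w_j\le|i-j|+2\varepsilon\ \text{ for all }i,j,\qquad w_L-w_\ell\ge L-2\ell,\qquad w_0-w_\ell\ge\ell-160\varepsilon\ \text{ if }q_0=S.\tag{6}
$$
A leg is *reliable* if each of its deficit loads has an equilibrium.

**Lemma 4.2 (Most legs are reliable).** *Fewer than $m/4$ legs are unreliable.*

The main step is to find a load with a surplus whose potential stays low, as if it had a deficit.

**Proposition 4.1 (Trap).** *Every reliable leg has a load with supply $S\in[t_0,2a]$ and $|q_\ell|\le(1-\delta)S$, together with a vector $(\psi_0,\dots,\psi_L)\ge0$, such that*
$$
T_i(q_i,\psi)\le\psi_i+\lambda\quad(0\le i<L),\qquad\psi_\ell=3\ell,\qquad\psi_L\ge L+\ell .
$$

## 5 Matching algorithms for $W_1$ on graphs

**Flow-Sinkhorn.** The next result shows that Theorem 3.1 is sharp in $D$, $m$ and $\varepsilon$ simultaneously.

**Theorem 5.1 (Flow-Sinkhorn complexity).** *On any connected graph with unit lengths, let $0<\varepsilon\le D$ and set*
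$$
\Lambda=1+\log(p/D),\qquad z=D/p,\qquad\gamma=\varepsilon/(2D\Lambda).
$$
*Then flow-Sinkhorn has bias at most $\varepsilon$. For every input and every $k\ge1280\,D^4\Lambda/\varepsilon^2$,*
$$
|F_R(v^{(k)})-W_1(q)|\le\varepsilon/2,\qquad\operatorname{err}_q(v^{(k)})\le\varepsilon .
$$

**Proof sketch.** We use the gap recursion of Dvurechensky et al. (2018) and Peyré (2026). The latter bounds the mass of the flow by $O(D/\gamma)$. We bound it by $5D+2D\|\rho\|_1$, where $\rho$ is the current residual, so a large mass always comes with a large gradient. The dual gap is then at most $320D^3/(\gamma k)$. Podlipnova et al. (2026) use a related self-bounding estimate, with the gap in place of the residual. Details are in Appendix D.

**A two-lane scheme.** Theorem 3.1 fails at radius two. On the path $\{0,\dots,D\}$ with $D$ even, write $v_{D+1}:=v_D$ and fix $\theta>0$. For $0\le i<D/2$, let $u_i(v)$ be the projection of $v_{2i}-v_{2i+3}$ onto $[-2,2]$. Define
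$$
\begin{aligned}
\Psi^q(v)_0&=v_1+\theta q_0,\\
\Psi^q(v)_{2i+1}&=v_{2i+3}+u_i(v)+\theta q_{2i+1},\\
\Psi^q(v)_{2i+2}&=v_{2i}-u_i(v)+\theta q_{2i+2}.
\end{aligned}\tag{7}
$$
Even vertices pass information to the right and odd vertices pass it to the left. The construction combines the lifting of Markov chains (Diaconis et al., 2000) with Peaceman–Rachford reflections (Lions and Mercier, 1979). França and Bento (2017) discuss the link between lifting and splitting methods.

**Theorem 5.2 (Radius two saves a factor $D$).** *Let $D$ be even, $12\le\varepsilon\le D$ and $\theta=\varepsilon/16$. Then (7) is a monotone scheme of radius two with bias at most $\varepsilon$. For every input and every $k\ge384D^3/\varepsilon^2$, the average $\bar v=\frac1k\sum_{t<k}v^{(t)}$ satisfies $\operatorname{err}_q(\bar v)\le\varepsilon$.*

**Proof sketch.** The map is also non-expansive in $\ell^2$. At each step, the squared distance to a fixed point drops by $2\theta$ times a duality gap, and initially it is $O(D^3)$. See Appendix D.

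## Conclusion

Among monotone nearest-neighbor schemes, flow-Sinkhorn has the optimal worst-case order $D^4\log(p/D)/\varepsilon^2$, logarithm included. A faster method must leave this class. Our lower bounds do not cover rules that change with time (such as annealing), extra memory (such as momentum), non-monotone steps, or parameters tuned to the whole input. Enlarging the neighborhood also helps, but at bounded radius Theorem 3.2 limits the gain to a factor of order $D\log(p/D)$. We do not know whether $D^3/\varepsilon^2$ can be reached at bounded radius on all graphs, or on paths as $\varepsilon\to0$.

## A Proofs of the helper results

**Proof of Lemma 4.1.** The vectors $w-\max w\le0\le w-\min w$ are fixed points, so the first claim follows from monotonicity. For the second, the inequality $v^{(k)}\le\psi+k\lambda$ holds on $I\cup B$ at $k=0$, and on $B$ for all $k$. If it holds on $I\cup B$ at step $k$, then for $i\in I$,
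$$
v_i^{(k+1)}\le T_i(q_i,\psi)+k\lambda\le\psi_i+(k+1)\lambda.\qquad\square
$$

**Proof of Lemma 4.2.** Suppose that at least $m/4$ legs have a deficit load without an equilibrium. Each such load has supply in $[a/(2m),a]$. Adding legs one at a time, we select a family with total supply in $[a/8,9a/8]$.

Place these loads on their legs, put $\delta\sum S$ at the hub, and put zero elsewhere. This is an input with $\|q\|_1\le1$. Let $w$ be a fixed point with error at most $\varepsilon$. By (2), it satisfies the first condition of (6) on every leg.

On each selected leg, send $q_i$ from $i$ to $\ell$ for $i<\ell$, and send $\delta S$ from the hub to $\ell$. This is an optimal plan. Since $\sum S\ge1/160$, some selected leg contributes at most $160\varepsilon S$ to (1). Each of its terms obeys the same bound. Hence
$$
L-\ell-(w_L-w_\ell)\le160\varepsilon/\delta\le\ell,
$$
and $\ell-(w_0-w_\ell)\le160\varepsilon$ if $q_0=S$. So $w$ restricts to an equilibrium on this leg, a contradiction. $\square$

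**Proof of Proposition 4.1.** Describe a potential $w$ on the leg by its drops $g_e=w_{e-1}-w_e$, for $1\le e\le L$. By locality and translation equivariance,
$$
T_i(s,w)-w_i=H_i(s,g_i,g_{i+1})\qquad(0\le i<L),
$$
where $H_0$ has no argument $g_0$. The function $H_i$ is nonincreasing in its last argument. Moreover, for $i\ge1$,
$$
g'\le g+\lambda\ \Longrightarrow\ H_i(s,g',x)\le H_i(s,g,x)+\lambda.\tag{8}
$$

*Step 1: prefixes and splices.* A *prefix of length $e$*, where $1\le e\le\ell$, is a list $(q'_0,\dots,q'_{e-1};g'_1,\dots,g'_e)$ such that
$$
q'_0\in[t_0,a],\qquad q'_i\in[0,a/\ell]\ \ (1\le i<e),\qquad H_i(q'_i,g'_i,g'_{i+1})\le\lambda\ \ (0\le i<e).
$$
Its supply $\sum q'_i$ lies in $[t_0,2a]$. A truncation of a prefix is a prefix.

Let $q$ be a deficit load, and let $g$ be the drops of one of its equilibria. If $g'_e\le g_e+\lambda$, we can form the *splice*
$$
(q'_0,\dots,q'_{e-1},q_e,\dots,q_{L-1};\ g'_1,\dots,g'_e,g_{e+1},\dots,g_L).
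$$
It satisfies $H_i\le\lambda$ for all $0\le i<L$. For $i<e$ this is the prefix condition, for $i=e$ it follows from (8), and for $i>e$ we have $H_i=0$.

Let $\underline g$ and $\overline g$ be the drops of equilibria for the deficit loads with $q_0=S=t_0/2$ and $q_0=S=a$, respectively. It suffices to find a splice whose load and drops satisfy
$$
S\in[t_0,2a],\qquad|q_\ell|\le(1-\delta)S,\qquad g_e\ge\underline g_e\quad(1\le e\le\ell).\tag{9}
$$
Indeed, let $\psi$ have the drops of this splice, with $\psi_\ell=3\ell$. For $i<\ell$, conditions (9) and (6) give $\psi_i\ge3\ell-\ell-2\varepsilon\ge0$. On $\{\ell,\dots,L\}$, the vector $\psi$ is a translate of an equilibrium. Hence $\psi_L\ge L+\ell$, and $\psi_i\ge\psi_L-(L-i)-2\varepsilon\ge0$ for $i\ge\ell$.

*Step 2: the case where some prefix has a drop $g'_e<\underline g_e$.* Truncate this prefix at the first such $e$, and raise its last drop to $\underline g_e$. This does not increase $H_{e-1}$, so the result is still a prefix. Splice it with $\underline g$ and the corresponding load. The supply is $S\in[t_0,2a]$, and the sink has size $(1+\delta)t_0/2\le(1-\delta)S$. Thus (9) holds.

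From now on we may assume that **all drops of all prefixes satisfy $g'_e\ge\underline g_e$.**

*Step 3: choice of a scale.* For $1\le e\le\ell$ and $t\in[t_0,a]$, define
$$
\Gamma_e(t):=\inf\{g'_e:\ (q';g')\text{ is a prefix of length }e\text{ with supply at least }t\}.
$$
This function is nondecreasing. It satisfies $\underline g_e\le\Gamma_e(t)\le\overline g_e$, where the upper bound comes from the prefix $(a,0,\dots,0;\overline g_1,\dots,\overline g_e)$. By (6),
$$
\sum_{e=1}^{\ell}\big[\Gamma_e(a)-\Gamma_e(t_0)\big]\le(\ell+2\varepsilon)-(\ell-160\varepsilon)=162\varepsilon.\tag{10}
$$

Put $t_j=t_0\exp(jh)$ for $0\le j\le N:=\lfloor(\log m)/h\rfloor$, so that $t_N\le a$. Since $\ell h=8\delta\le\frac12\log2$, there are at least $(\log m)/(2h)$ indices $j\in\{0,\dots,N-\ell\}$. For each fixed $e$, the increments $\Gamma_e(t_{j+e})-\Gamma_e(t_{j+e-1})$ telescope when summed over these $j$. By (10), some $j$ therefore satisfies
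$$
\sum_{e=1}^{\ell}\big[\Gamma_e(t_{j+e})-\Gamma_e(t_{j+e-1})\big]\le\frac{324\,\varepsilon h}{\log m}\le\frac{\lambda\ell}2 .
$$
Fix this $j$. Call $e$ *flat* if its term in the sum is less than $\lambda$. At least $\ell/2$ indices are flat. Set $\alpha_e=t_{j+e-1}$ if $e$ is flat, and $\alpha_e=t_{j+e}$ otherwise. In both cases,
$$
\Gamma_e(t_{j+e})<\Gamma_e(\alpha_e)+\lambda.\tag{11}
$$

*Step 4: hiding supply on the flat edges.* Define sources
$$
q_0=\alpha_1,\qquad q_e=\alpha_{e+1}-t_{j+e}\quad(1\le e<\ell).
$$
Then $q_0\in[t_0,a]$, and $0\le q_e\le ah\le a/\ell$ for $e\ge1$. A flat index has $t_{j+e}-\alpha_e\ge ht_j\ge ht_{j+\ell}/2$. So the supply of these sources is
$$
S_\circ=t_{j+\ell}-\sum_{e=1}^{\ell}(t_{j+e}-\alpha_e)\le\Big(1-\frac{\ell h}4\Big)t_{j+\ell}=(1-2\delta)\,t_{j+\ell}.\tag{12}
$$
In particular $S_\circ\in[t_0,a]$. Complete the sources to a deficit load by setting $q_\ell=-(1+\delta)S_\circ$, and let $g$ be the drops of an equilibrium.

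We show by induction that $\Gamma_e(\alpha_e)\le g_e$ for $1\le e\le\ell$. For $e=1$, use the prefix $(q_0;g_1)$. Suppose the claim holds at $e$. By (11), there is then
$$
\text{a prefix of length }e\text{ with supply at least }t_{j+e}\text{ and last drop less than }g_e+\lambda.\tag{13}
$$
If $e<\ell$, append the source $q_e$ and the drop $g_{e+1}$. By (8), this gives a prefix of length $e+1$. Its supply is at least $t_{j+e}+q_e=\alpha_{e+1}$, which proves the claim at $e+1$.

Finally, splice the prefix (13) for $e=\ell$ with $(q,g)$. The supply $S$ of the splice lies in $[t_{j+\ell},2a]$. By (12), its sink has size
$$
(1+\delta)S_\circ\le(1+\delta)(1-2\delta)S\le(1-\delta)S.
$$
Its first $\ell$ drops belong to a prefix, so they dominate those of $\underline g$. Thus (9) holds. $\square$

## B Proofs of the lower bounds

**Proof of Theorem 3.1.** Let $n=\lceil m/4\rceil$. By Lemma 4.2, at least $m-n+1\ge2n$ legs are reliable for the scheme, and the same holds for the reflected scheme. Choose $n$ legs reliable for the former and $n$ other legs reliable for the latter.

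Apply Proposition 4.1 to each leg with the corresponding scheme. All supplies lie in $[a/m,2a]$. We can therefore keep a subfamily $\mathcal A$ of the first group and a subfamily $\mathcal B$ of the second, each with total supply in $[a/4,9a/4]$.

Let $q$ consist of the trap loads on $\mathcal A$, the negatives of the trap loads on $\mathcal B$, zero on the other legs, and the value at the hub that makes the total zero. Then $\|q\|_1\le18a\le1$.

By (2), some fixed point satisfies $|w_i-w_o|\le L+2\varepsilon$ for all $i$. The first part of Lemma 4.1 gives $|v_o^{(k)}|\le L+\ell$ for all $k$. Now apply the second part on each loaded leg, with $I=\{0,\dots,L-1\}$ and $B=\{o\}$, using the reflected scheme on $\mathcal B$. For $k\le\ell/\lambda$, we obtain
$$
v^{(k)}_\ell\le4\ell\ \text{ on each leg of }\mathcal A,\qquad v^{(k)}_\ell\ge-4\ell\ \text{ on each leg of }\mathcal B.
$$
Any convex combination $v$ of these iterates satisfies the same inequalities.

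On a leg of $\mathcal A$, send $q_i$ from $i$ to $\ell$ for $i<\ell$, and send the surplus $S-|q_\ell|\ge\delta S$ from $\ell$ to the hub. Use the reversed plan on the legs of $\mathcal B$. The total mass is at most $9a\le1$, and no edge is used in both directions. So this is an optimal plan.

If $v_o\ge0$, every bracket in (1) that belongs to a surplus of $\mathcal A$ is at least $L-5\ell\ge\ell$. If $v_o\le0$, the same holds for $\mathcal B$. In either case,
$$
\operatorname{err}_q(v)\ge\ell\,\delta\,a/4=4\varepsilon .
$$
By (5) and $\ell\ge D/22$,
$$
\frac\ell\lambda=\frac{\ell^4\log m}{700\cdot2560\,\varepsilon^2}\ge10^{-12}\,\frac{D^4\log m}{\varepsilon^2}.\qquad\square
$$

**Proof of Theorem 3.2.** In this proof, set
$$
\ell=\lfloor D/20\rfloor\ge D/40,\qquad\delta=\varepsilon/\ell\le1/16,\qquad\eta=320\varepsilon\delta,\qquad\lambda=\eta r/\ell .
$$
On a geodesic of length $D$, let $x,x',y',y$ be the vertices at positions $0,\ell,D-\ell,D$. For $s\in[1/8,1/4]$, consider the input
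$$
q^s=s(\mathbf 1_x-\mathbf 1_{x'})+\delta(\mathbf 1_{y'}-\mathbf 1_{x'}).
$$
It has a single sink, so the displayed plan is optimal. Let $w^s$ be a fixed point with error at most $\varepsilon$, normalized by $w^s_{x'}=0$. By (1) and (2), we have $\omega(w^s)\le2\varepsilon\le\ell$ and $w^s_{y'}\ge D-3\ell$. They also give
$$
\ell-8\varepsilon\le w^s_x\le\ell+2\varepsilon,\qquad w^s_i\ge D-4\ell-d_{iy'}\quad(i\in V).\tag{14}
$$

The interval $[1/8,1/4]$ contains $\lfloor1/(16\delta)\rfloor\ge1/(32\delta)$ consecutive steps of length $2\delta$. By (14), one of them satisfies $w_x^{s+2\delta}\le w_x^s+\eta$. Put $\sigma=s+2\delta$ and
$$
\tilde w_i=w^s_i+\eta\,d_{ix'}/\ell,\qquad\psi=6\ell+\min(\tilde w,w^\sigma).
$$
Within distance $r$ of any vertex, the added tilt exceeds its value at that vertex by at most $\lambda$. Hence $\Psi^{q^s}(\tilde w)\le\tilde w+\lambda$.

The minimum defining $\psi$ is attained by $w^\sigma$ at $x$ and by $\tilde w$ at $x'$. At each vertex, compare $\psi$ with a function that attains the minimum there. This gives $T_i(q_i,\psi)\le\psi_i+\lambda$ for all $i\notin\{y,y'\}$, provided that $q_x=\sigma$, $q_{x'}=-(\sigma-\delta)$, and $q$ vanishes outside the four marked vertices. Also $\psi_{x'}=6\ell$. By (14), $\psi\ge0$ everywhere and $\psi\ge D+\ell$ on $\{y,y'\}$.

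Repeat the construction for the reflected scheme, with the two ends of the geodesic exchanged, and call the resulting number $\sigma'$. Take
$$
q=\sigma(\mathbf 1_x-\mathbf 1_{x'})+\delta(\mathbf 1_{x'}-\mathbf 1_{y'})+\sigma'(\mathbf 1_{y'}-\mathbf 1_y).
$$
The displayed plan is optimal, as the potential $i\mapsto-d_{xi}$ certifies, and $\|q\|_1\le1$. By (2) and the first part of Lemma 4.1, $\|v^{(k)}\|_\infty\le D+\ell$ for all $k$.

The second part now gives $v^{(k)}_{x'}\le7\ell$ and $v^{(k)}_{y'}\ge-7\ell$ for $k\le\ell/\lambda$. By (1), every convex combination of these iterates has error at least $\delta(D-16\ell)\ge4\varepsilon$. Finally,
$$
\frac\ell\lambda=\frac{\ell^3}{320\,r\varepsilon^2}\ge10^{-8}\frac{D^3}{r\varepsilon^2}.\qquad\square
$$

## C General Bregman divergences

**Derivation of (3).** Duplicate the flow as $(f,g)$. The two blocks of constraints are $\sum_j(f_{ij}-g_{ji})=q_i$ and $f=g$. The dual objective is
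$$
\langle q,u\rangle-\sum_{(i,j)\in E}\big[R_{ij}^*(u_i+U_{ij})+R_{ij}^*(-u_j-U_{ij})\big].
$$
At $u=2v$, convexity shows that $U_{ij}=-(v_i+v_j)$ is a maximizer in $U$, with value $2F_R(v)$. For this $U$, the first-order condition in $u_i$ is solved by $u_i=v_i+\hat v_i$. This is (3).

**Proof of Proposition 2.1.** Each $\phi_{ij}$ is continuous and nondecreasing, with limits $0$ at $-\infty$ and $+\infty$ at $+\infty$. So the solutions $\hat v_i$ of (3) form a nonempty compact interval. Its endpoints are nondecreasing in the neighboring potentials and commute with the addition of constants. The solution nearest to $v_i$ is the median of $v_i$ and the two endpoints, so it has both properties. Hence (3) is a monotone scheme of radius one.

The bound $R^*_{ij}(t)\ge tf-R_{ij}(f)$ holds for all $f\ge0$ and on both orientations of each edge. It follows that $F_R(v)\to-\infty$ as $\max v-\min v\to\infty$, so a maximizer $v^\star$ exists. Its flow $\phi_{ij}(v^\star_i-v^\star_j)$ has divergence $q$. Therefore $v^\star$ is a fixed point of (3), this flow is primal optimal, and $F_R^\star(q)$ is the primal value.

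Apply the hypothesis to the inputs $\mathbf 1_i-\mathbf 1_j$. For every $v$, it gives
$$
\omega(v)\le\sum_{(i,j)\in E}R^*_{ij}(v_i-v_j)+\beta.\tag{15}
$$
This is equivalent to (4). At $v^\star$, (4) gives $\operatorname{err}_q(v^\star)\le2\beta$. $\square$

## D Proofs for the matching algorithms

**Proof of Theorem 5.1.** Write $f_{ij}(v)=ze^{(v_i-v_j-1)/\gamma}$ and $M(v)=\|f(v)\|_1$. Since $pz=D$, the dual objective is
$$
F(v)=\langle q,v\rangle-\gamma\big(M(v)-D\big).
$$

*Bias and dual bound.* Routing an optimal plan along geodesics gives an optimal flow with $0\le f_{ij}\le1$ and $\|f\|_1\le D$. For this flow, $\mathrm{KL}(f|z)\le D\log(1/z)+D=D\Lambda$. Hence, for every input,
$$
W_1(q)\le F^\star\le W_1(q)+\varepsilon/2.\tag{16}
$$
Proposition 2.1 applies with $\beta=\varepsilon/2$, so the bias is at most $\varepsilon$.

Since $M(v^\star)\le F^\star\le D+\varepsilon/2$ and $\gamma\le1$, inequality (15) gives $\omega(v^\star)\le\varepsilon\le D$. We may thus translate $v^\star$ so that $\|v^\star\|_\infty\le D$. By Lemma 4.1, $\|v^{(k)}-v^\star\|_\infty\le D$ and $\|v^{(k)}\|_\infty\le2D$.

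*Mass bound.* Fix $v=v^{(k)}$, and let $\rho=q-\operatorname{div}f(v)=\nabla F(v)$. By concavity, $\Delta_k:=F^\star-F(v)\le D\|\rho\|_1$. Using $f\log(f/z)\ge f-z$, we get
$$
\langle\operatorname{div}f(v),v\rangle=M(v)+\gamma\sum f_{ij}\log(f_{ij}/z)\ge M(v)-D.
$$
The left side is at most $2D(2+\|\rho\|_1)$. Hence $M(v)\le5D+2D\|\rho\|_1$.

*Ascent.* Let $O_i$ and $I_i$ be the outflow and inflow of $f(v)$ at $i$, and put $s=(\hat v-v)/\gamma$. The inequality $e^{(s_i-s_j)/2}\le\frac12(e^{s_i}+e^{-s_j})$ gives
$$
\Delta_k-\Delta_{k+1}\ge\frac\gamma2\sum_i\big[q_is_i-O_i(e^{s_i}-1)-I_i(e^{-s_i}-1)\big].
$$
By (3), $s_i$ maximizes the $i$-th bracket. We may therefore replace it by $t\operatorname{sign}\rho_i$ for any $t\in[0,1]$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$
\Delta_k-\Delta_{k+1}\ge\frac\gamma2\big[t\|\rho\|_1-2M(v)t^2\big]\ge\frac\gamma2\big[t\|\rho\|_1(1-4Dt)-10Dt^2\big].
$$
Taking $t=0$ shows that $\Delta_k$ is nonincreasing. As $F(0)\ge0$, we have $\Delta_k\le3D/2$. So $t=\Delta_k/(40D^2)$ is at most $1/(8D)$, and this choice gives
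$$
\Delta_k-\Delta_{k+1}\ge\frac{\gamma\,\Delta_k^2}{320D^3}.
$$
As long as the gap is positive, its reciprocal grows by at least $\gamma/(320D^3)$ per sweep. Thus $\Delta_k\le320D^3/(\gamma k)$, which is at most $\varepsilon/2$ for the stated $k$. The conclusions follow from (16) and (4). $\square$

**Proof of Theorem 5.2.** The number $v_{2i}-u_i(v)$ is the median of $v_{2i}-2$, $v_{2i+3}$ and $v_{2i}+2$. Likewise, $v_{2i+3}+u_i(v)$ is the median of $v_{2i+3}-2$, $v_{2i}$ and $v_{2i+3}+2$. So (7) is a monotone scheme of radius two.

*An error bound.* Put $J_e=\sum_{j<e}q_j$, so that $W_1(q)=\sum_{e=1}^D|J_e|$ and $J_{D+1}=0$. For $u\in[-2,2]^{D/2}$, define
$$
\mathcal G(u)=\sum_i\big(2|J_{2i+2}|-u_iJ_{2i+2}\big),\qquad w(u)_{2i}=w(u)_{2i+1}=-\sum_{j<i}u_j .
$$
Then $\omega(w(u))\le1$. Summation by parts and the bound $|J_{2i+1}|\le|J_{2i+2}|+|q_{2i+1}|$ give $\operatorname{err}_q(w(u))\le3+\mathcal G(u)$.

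Suppose that vectors $v$, $u$ and $\xi$ satisfy
$$
v_0=v_1+\xi_0,\qquad v_{2i+1}=v_{2i+3}+u_i+\xi_{2i+1},\qquad v_{2i+2}=v_{2i}-u_i+\xi_{2i+2}.\tag{17}
$$
Summing along the even and the odd vertices gives $\|v-v_0\mathbf 1-w(u)\|_\infty\le\|\xi\|_1$. The error is translation invariant and 4-Lipschitz for the sup norm, so
$$
\operatorname{err}_q(v)\le3+\mathcal G(u)+4\|\xi\|_1.\tag{18}
$$

*A fixed point.* Define $v^\star$ by $v^\star_0=0$ and, for $0\le i<D/2$,
$$
v^\star_{2i}-v^\star_{2i+1}=\theta J_{2i+1},\qquad v^\star_{2i}-v^\star_{2i+3}=2\operatorname{sign}J_{2i+2}+\theta J_{2i+2}.
$$
The first relation also holds for $i=D/2$, by the convention $v_{D+1}=v_D$. We have $u^\star_i:=u_i(v^\star)=2\operatorname{sign}J_{2i+2}$, and substitution in (7) shows that $v^\star$ is fixed.

Thus (17) holds with $\xi=\theta q$, and $\mathcal G(u^\star)=0$. Therefore $\operatorname{err}_q(v^\star)\le3+8\theta\le3\varepsilon/4$ and $\|v^\star\|_\infty\le D+2\theta\le2D$. It follows that $\|v^\star\|_2^2\le8D^3$. By Lemma 4.1, $\|v^{(k)}\|_1\le8D^2$ for all $k$.

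*Dissipation.* The pairs $(v_{2i},v_{2i+3})$ and the single entry $v_1$ use each coordinate exactly once. Write $u_i=u_i(v)$ and $c_i=v_{2i}-v_{2i+3}-u_i$. Expanding the squares pair by pair gives
$$
\|v-v^\star\|_2^2-\|\Psi^q(v)-v^\star\|_2^2=2\sum_i(u_i-u_i^\star)(c_i-\theta J_{2i+2})\ge2\theta\,\mathcal G(u).
$$
Here we used $(u_i-u^\star_i)c_i\ge0$, which holds because $u_i$ is a projection onto $[-2,2]$.

Let $\bar u$ be the average of $u(v^{(t)})$ over $t<k$. Since $\mathcal G$ is affine, summing the last inequality gives $\mathcal G(\bar u)\le4D^3/(\theta k)$. Averaging (7) shows that $\bar v$ and $\bar u$ satisfy (17) with $\xi=\theta q-v^{(k)}/k$. By (18) and $\varepsilon\le D$,
$$
\operatorname{err}_q(\bar v)\le3+8\theta+\frac{32D^2}k+\frac{4D^3}{\theta k}\le\frac{3\varepsilon}4+\frac{96D^3}{\varepsilon k}\le\varepsilon.\qquad\square
$$
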